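# Maximum Modularity Density and Smallest Communities Are NP-Hard to Approximate within $n^{1-\varepsilon}$

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The modularity density rewards partitions of a graph into dense subgraphs with sparse cuts. Miyauchi and Kakimura showed that a single best cluster can be computed in polynomial time, and derived an $O(k)$-approximation for partitions into at most $k$ clusters. In this study, we show that the resulting factor $O(n)$ for $n$-vertex graphs is essentially optimal. For every $\varepsilon>0$, it is NP-hard to approximate the maximum modularity density within $n^{1-\varepsilon}$, even on connected unweighted 22-regular graphs. Under randomized reductions the same holds for 5-regular graphs, whereas connected unweighted graphs of maximum degree four admit an $O(\log^2 n)$-approximation. The basis of the hardness is a gap theorem. For every fixed $r\ge3$, it is NP-hard to distinguish graphs having $n^{1-\varepsilon}$ disjoint subgraphs, each with at most $n^\varepsilon$ vertices and minimum degree at least $r$, from graphs in which all subgraphs with at most $n^{1-\varepsilon}$ vertices have average degree below $r$. In particular, the smallest subgraph of minimum degree at least $r$ is NP-hard to approximate within $n^{1-\varepsilon}$.

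**KEYWORDS:** Graphs; community detection; modularity density; generalized girth; hardness of approximation; lossless condensers

## 1 INTRODUCTION

A community in a network is a group of vertices with many internal edges and few edges to the outside. Optimization models turn this description into a *quality function*, which is then maximized over vertex subsets (local community detection) or over partitions (global community detection). A basic question about any such model is what guarantee an efficient algorithm can offer.

Let $G=(V,E)$ be a simple unweighted graph with $n$ vertices. For nonempty $S\subseteq V$, let $w_{\rm in}[S]$ be the number of edges inside $S$, and let $w_{\rm cut}[S]$ be the number of edges leaving $S$. Miyauchi and Kakimura [19] studied the function
$$f_\alpha(S)=\frac{w_{\rm in}[S]-\alpha\cdot w_{\rm cut}[S]}{|S|}\qquad(\alpha\ge0).$$
Its numerator is supermodular, and they gave polynomial-time algorithms that maximize $f_\alpha$ exactly.

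The corresponding global function is the *modularity density* of Li et al. [17]. For a partition $\mathcal C$ of $V$, it is
$$D(\mathcal C)=2\sum_{C\in\mathcal C}f_{1/2}(C)=\sum_{C\in\mathcal C}\frac{2w_{\rm in}[C]-w_{\rm cut}[C]}{|C|}.$$

**Problem 1 ($k$-modularity density maximization).** *Given $G$ and $k$, find a partition into at most $k$ clusters that maximizes $D$. The unrestricted problem is the case $k=n$.*

By extracting best clusters, Miyauchi and Kakimura obtained a $\frac{2}{3k}$ fraction of the optimum. Their guarantee is already attained by one cluster and its complement. To do much better, one would need to find many disjoint communities, and therefore small ones. This leads to a generalization of the shortest cycle problem.

**Problem 2 ($r$-girth).** *Given $G$, find a smallest nonempty vertex set inducing a subgraph of minimum degree at least $r$.*

### 1.1 Our Contribution

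We determine the approximability of the unrestricted Problem 1 and of Problem 2 up to a factor $n^\varepsilon$, assuming P $\ne$ NP. All approximation factors below are at least 1, and $\varepsilon>0$ is an arbitrary constant.

- (i) For every fixed $r\ge3$, it is NP-hard to distinguish graphs with many small disjoint subgraphs of minimum degree at least $r$ from graphs in which all sets of at most $n^{1-\varepsilon}$ vertices induce average degree below $r$ (Theorem 2).
- (ii) For every fixed $r\ge3$, the $r$-girth is NP-hard to approximate within $n^{1-\varepsilon}$, even for maximum degree $r+1$. The same factor is NP-hard for the smallest community under two standard definitions (Corollary 1).
- (iii) The maximum modularity density is NP-hard to approximate within $n^{1-\varepsilon}$ on connected 22-regular graphs. For $k=\lceil n^c\rceil$ with fixed $0<c\le1$, Problem 1 is NP-hard to approximate within $k^{1-\varepsilon}$ (Theorem 3).
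- (iv) The factor $n^{1-\varepsilon}$ is unattainable on connected 5-regular graphs unless NP $\subseteq$ BPP, while connected graphs of maximum degree at most four admit a factor $O(\log^2n)$ (Theorems 4 and 5).

The obstacle to (i) is the supermodularity that makes $f_\alpha$ easy to maximize. Suppose a reduction represents assignments of a formula by vertex sets. If the sets of several unsatisfying assignments overlap, their union may be denser than any one of them. We must rule this out for unions of almost $n$ sets.

We hash the assignments with a lossless condenser, which keeps almost all members of any such collection apart. We cannot afford a vertex for every assignment, so we repeatedly replace long labels by shorter ones joined by consistency tests. Each round remains sound against very long *lists* of labels and loses only a constant factor in the gap. After a doubly logarithmic number of rounds, a label consists of one hash value and at most eight more bits, and we can afford a gadget for every label. Shifting all hash values simultaneously produces the many disjoint communities needed for (iii).

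### 1.2 Related Work

The closest published hardness result for the modularity density is due to Sukeda, Miyauchi, and Takeda [24]. They proved NP-hardness of exact optimization when at least two clusters are required, and left the original problem open. Without the cut term, the sum of densities of an unrestricted partition is 2-approximable (see [5]). The ordinary modularity has no constant-factor approximation unless P $=$ NP [9], but it is a different objective whose optimum may be close to zero.

Amini et al. [2] excluded constant factors for the $r$-girth with $r\ge3$, unless P $=$ NP. Peleg, Sau, and Shalom [21] excluded the factor $2^{\log^{1-\varepsilon}n}$ unless NP has quasi-polynomial-time algorithms, and gave a randomized $O(n/\log n)$-approximation. These results concern minimum degree. A bound on the modularity density requires control of the average degree.

For the densest $k$-subgraph problem, Manurangsi [18] proved almost-polynomial hardness under the Exponential Time Hypothesis. Rashkovits [23] derived constant-factor NP-hardness from statements in a recent OpenAI preprint on the sparsest cut. Those are gaps in density, whereas ours is a gap in size, and we do not use them.

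Our main external tools are the PCP theorem [3, 4] and the condenser of Guruswami, Umans, and Vadhan [15], whose linearity in characteristic two was used by Cheraghchi [8]. The recursion follows the pattern of proof composition [4, 12]. Our two local tests adapt tests for tensor codes [6, 25] and direct sums [10]. Decoding lists by transporting labels along matchings is in the spirit of [11, 14], and replacing variables by well-connected gadgets goes back to [20]. We prove everything we need about these tests and gadgets.

## 2 LIST SYSTEMS

By the PCP theorem, there is a constant $\gamma_0\in(0,1/2]$, with $1/\gamma_0$ an integer, for which the following two cases are NP-hard to distinguish. A given 3-CNF formula is satisfiable (a *yes-instance*), or every assignment violates at least a $2\gamma_0$ fraction of its clauses (a *no-instance*).

Let $N$ be the number of variables plus the number of clauses. Fix an integer $\kappa\ge2$, and set
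$$\delta=\lceil\log N\rceil^{-c_1},\quad \ell=\lceil c_2\kappa\log N\rceil,\quad h=(\kappa+2)\ell,\quad L=2^{\kappa\ell-1},\quad \Gamma=\mathbb F_2^h .$$
Logarithms are binary, and $c_1,c_2$ are sufficiently large absolute constants. We assume that $N$ is large in terms of all fixed parameters. In Sections 2 and 3, constants in $O(\cdot)$ are absolute.

A *$\Gamma$-space* is a finite vector space $\Omega$ over $\mathbb F_2$ that contains $\Gamma$. Its *width* is $\dim\Omega-h$. If a subspace $K$ satisfies $K\cap\Gamma=0$, then $\Omega/K$ is again a $\Gamma$-space. A *$\Gamma$-map* is a linear map between $\Gamma$-spaces that is the identity on $\Gamma$.

### 2.1 Lossless Maps

A family of maps $(\varphi_y)_{y\in Y}$ is *$\delta$-lossless* if, for a uniformly random *seed* $y$,
$$\mathbb E_y|\varphi_y(T)|\ge(1-\delta)|T|\qquad\text{whenever }|T|\le2L.$$
In particular, two distinct points collide with probability at most $2\delta$.

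**Lemma 1.** *For $1\le b\le8N$, one can construct in polynomial time a $(\delta/b)$-lossless family of $\Gamma$-maps $\varphi_y:\Gamma\oplus\mathbb F_2^b\to\Gamma$ with $q=(bh/\delta)^{O(\kappa)}$ seeds.*

PROOF. We use the following result [15, Theorem 3.3]. Let $I$ be an irreducible polynomial of degree $a$ over $\mathbb F_q$. For a polynomial $f$ of degree below $a$ and $y\in\mathbb F_q$, put
$$C_y(f)=\big((f^{\theta^i}\bmod I)(y)\big)_{0\le i<m}.$$
Then $\sum_y|C_y(T)|\ge(q-(a-1)(\theta-1)m)|T|$ for every set $T$ of at most $\theta^m$ polynomials. The construction is explicit in characteristic two.

Take $a=h+b$, and let $p$ be the least power of two with $p\ge ahb/\delta$. Set $\theta=p^\kappa$, $q=p^{\kappa+1}$, and $m=\lceil\ell/\log p\rceil$. Then $\theta^m\ge2L$ and $a\theta m/q\le\delta/b$. Restricted to polynomials with binary coefficients, the maps $C_y$ form a $(\delta/b)$-lossless $\mathbb F_2$-linear family on $\mathbb F_2^{h+b}$. Each output has at most $(\kappa+1)\ell+\log q$ bits. Since $p\le N^3$, we have $q^2<2^\ell$.

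We next find a subspace $\Gamma'$ with $\Gamma'+\ker C_y=\mathbb F_2^{h+b}$ for all $y$. Start with $\Gamma'=0$, and let $k_y$ be the codimension of $\Gamma'+\ker C_y$. The potential $\sum_y(2^{k_y}-1)$ is initially below $q^22^{(\kappa+1)\ell}<2^h$. Adding a random vector to $\Gamma'$ decreases $k_y$ by one with probability $1-2^{-k_y}$, which halves the potential in expectation. The method of conditional expectations, with Gaussian elimination, finds a vector that does at least as well. After $h$ steps the potential is zero.

Enlarge $\Gamma'$ to dimension $h$ and change basis so that $\Gamma'=\Gamma$. Now $\ker C_y$ contains a complement of $\Gamma$. Let $\varphi_y$ be the projection onto $\Gamma$ along this complement. Then $|\varphi_y(T)|\ge|C_y(T)|$ for every $T$. $\square$

By restriction, this family applies to every $\Gamma$-space of width at most $b$. The next lemma lets us use one seed on several coordinates.

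**Lemma 2.** *If $(\psi_y)$ is $\delta'$-lossless on $Z$, then for any set $Z_0$ the maps*
$$(z_0,z_1,\dots,z_j)\mapsto(z_0,\psi_y(z_1),\dots,\psi_y(z_j))$$
*are $j\delta'$-lossless on $Z_0\times Z^j$.*

PROOF. Let $|T|\le 2L$. Fix $i\ge1$ and a prefix $(z_0,\dots,z_{i-1})$. Let $w(z)$ count the elements of $T$ with this prefix and with $z_i=z$. In each fiber of $\psi_y$, keep one value $z$ of maximum weight, and discard the elements counted by the other values. The weight kept is $\sum_{s\ge1}|\psi_y(\{z:w(z)\ge s\})|$, whose expectation is at least $(1-\delta')\sum_zw(z)$.

Over all $i$ and all prefixes, at most $j\delta'|T|$ elements are discarded in expectation. Two surviving elements have different images, as the first coordinate in which they differ shows. $\square$

### 2.2 Systems and Soundness

A *system* consists of *nodes* $u$, each with a $\Gamma$-space $\Omega_u$ of labels, and a multiset of *tests*. A test $e$ has a $\Gamma$-space $\Lambda_e$, a set $F_e\subseteq\Lambda_e$ of *forbidden* values with $F_e+\Gamma=F_e$, and two *ends*. An end $\omega$ specifies a node $u(\omega)$ and a $\Gamma$-map $\pi_\omega:\Omega_{u(\omega)}\to\Lambda_e$. The two ends may be at the same node, and every node carries at least one end.

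The *width* of the system is the largest width of an $\Omega_u$. The system is *narrow* if every $\Lambda_e$ has width at most 3. It is *satisfiable* if there are labels $x_u\in\Omega_u$ for which the two ends of each test give the same non-forbidden value.

A *list assignment* $T$ gives each node a possibly empty set $T_u\subseteq\Omega_u$ with $|T_u|\le L$. For a test $e$ with ends $\omega,\omega'$, put $A=\pi_\omega(T_{u(\omega)})$ and $A'=\pi_{\omega'}(T_{u(\omega')})$, and define
$${\rm cost}_e(T)=|A\cup A'|+|A\cap A'\cap F_e|,\qquad {\rm mass}_e(T)=\frac{|T_{u(\omega)}|+|T_{u(\omega')}|}2 .$$
Adding one element to $A$ or to $A'$ increases the cost by zero or one. We write ${\rm cost}(T)$ and ${\rm mass}(T)$ for the sums over all tests. The system is *$\gamma$-sound* if ${\rm cost}(T)\ge(1+\gamma)\,{\rm mass}(T)$ for every list assignment $T$.

**Lemma 3.** *One can construct in polynomial time a narrow system with one node and $N^{O(\kappa)}$ tests whose width $b\le8N$ is a power of 8. It is satisfiable for yes-instances and $\gamma_0$-sound for no-instances.*

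PROOF. Let $b\in[N,8N)$ be a power of 8 and let $\Omega=\Gamma\oplus\mathbb F_2^b$. We read the second component as an assignment. For each clause $c$ and seed $y$, create a test whose two ends both map $(\tau,x)$ to $(\varphi_y(\tau,x),x|_c)$, where $x|_c$ lists the variables of $c$. A value is forbidden if it violates $c$. A satisfying assignment satisfies this system.

For a list $X$, let $X_c$ be the set of its members that violate $c$. The test $(c,y)$ has mass $|X|$ and cost at least $|\varphi_y(X)|+|\varphi_y(X_c)|$. For a no-instance, the average cost is thus at least $(1-\delta)(1+2\gamma_0)|X|\ge(1+\gamma_0)|X|$. $\square$

## 3 WIDTH REDUCTION

In this section, we reduce the width to a constant without changing $\Gamma$ or $L$.

### 3.1 Frames

Let $\Omega$ have width at most $b$, and let $(\varphi_y)_{y\in Y}$ be the family of Lemma 1. A *view* is a pair $P=(i,y)\in\{1,2,3\}\times Y$, and $i$ is its *direction*. We will represent $x\in\Omega$ by one coset $x+K_P$ for each view. A family of subspaces $K_P\subseteq\Omega$ is a *$b'$-frame* if it has the following properties.

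- **(F1)** Any sum of three subspaces $K_P$ of distinct directions meets $\Gamma$ trivially, and each $\Omega/K_P$ has width at most $b'$.
- **(F2)** Let $K$ be a sum of one or two subspaces $K_P$ of distinct directions other than $i$. The quotient maps $\Omega/K\to\Omega/(K+K_{(i,y)})$, $y\in Y$, are $\delta$-lossless.
- **(F3)** Suppose that a coset of $K_P$ is given for more than half of the views $P$ in each direction, and that any two given cosets of different directions intersect. Then all given cosets have a common point.
- **(F4)** For every $\Gamma$-map $\pi$ from $\Omega$ to a space of width at most 3, one can compute a subspace $R\subseteq\ker\pi$ such that $\Omega/R$ has width at most $b'$, each $R+K_{(1,y)}$ meets $\Gamma$ trivially, and the maps $\Omega/R\to\Omega/(R+K_{(1,y)})$ are $\delta$-lossless.

We give two constructions. The first shrinks large widths quickly, and the second works down to constant width.

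**Lemma 4.** *If the width $b$ of $\Omega$ is a power of 8 and $b\ge2^{18}(h+3)^6$, then $\Omega$ has a $b'$-frame, where $b'\le b^{5/6}$ is a power of 8 depending only on $b$ and $h$. All spaces $\Omega/K_P$ and $\Omega/R$ have width exactly $b'$.*

PROOF. Write $b=a^3$ and $\Omega=\Gamma\oplus(Z\otimes Z\otimes Z)$ with $Z=\mathbb F_2^a$. Choose a power of two $s\in[h+3,8(h+3))$ such that $a/s$ is a power of 8. Then $s\le\sqrt a$, so $b'=a^2s$ is a power of 8 and is at most $b^{5/6}$.

Regard $Z$ as a subspace of $\mathbb F_2^b$, and choose $Z_y\subseteq Z\cap\ker\varphi_y$ of codimension exactly $s$ in $Z$. The maps $Z\to Z/Z_y$ are $(\delta/b)$-lossless. Set $K_{(1,y)}=Z_y\otimes Z\otimes Z$, and define the other directions symmetrically. Property (F1) is immediate. In (F2), the space $\Omega/K$ has the form $\Gamma\times Z^j$ with $j\le b$, and the quotient map reduces each copy of $Z$ modulo $Z_y$. Hence Lemma 2 applies.

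For (F4), requiring $\pi(z\otimes z')=0$ for all $z\in Z$ imposes at most $a(h+3)\le as$ linear conditions on $z'\in Z\otimes Z$. Choose a subspace $Z'$ of solutions with codimension exactly $as$, and put $R=Z\otimes Z'$. Then $\Omega/R\cong\Gamma\times Z^{as}$, and Lemma 2 applies again. The subspace $R+K_{(1,y)}$ lies in the tensor summand, so it meets $\Gamma$ trivially.

For (F3), all given cosets have the same $\Gamma$-component, which we may ignore. Let $Y_i$ be the set of seeds used in direction $i$. The natural map
$$\iota_i:Z\to W_i=\bigoplus_{y\in Y_i}Z/Z_y$$
is injective, since a nonzero vector lies in at most a $2\delta<1/2$ fraction of the $Z_y$. For each $(y_1,y_2,y_3)\in Y_1\times Y_2\times Y_3$, the three cosets have the same image in $\bigotimes_iZ/Z_{y_i}$. Together these images form a tensor $w\in W_1\otimes W_2\otimes W_3$.

The cosets of direction 1 show that $w\in W_1\otimes\iota_2Z\otimes\iota_3Z$. Those of direction 2 show that $w\in\iota_1Z\otimes W_2\otimes\iota_3Z$. Hence $w=(\iota_1\otimes\iota_2\otimes\iota_3)(x)$ for some $x$. By injectivity of the $\iota_i$, this $x$ lies in every given coset. $\square$

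**Lemma 5.** *If $b\ge9$, every $\Gamma$-space of width at most $b$ has a $\lfloor3b/4\rfloor$-frame.*

PROOF. Write $\Omega=\Gamma\oplus Z_1\oplus Z_2\oplus Z_3$, with the dimensions of the $Z_i$ as equal as possible. Set
$$K_{(i,y)}=\{\varphi_y(z)+z:z\in Z_i\}.$$
Taking the quotient by $K_{(i,y)}$ applies $\varphi_y$ to the factor $\Gamma\oplus Z_i$ and leaves the other factors unchanged. This gives (F2) by Lemma 2. It also gives (F1), because $b-\lfloor b/3\rfloor\le3b/4$.

For (F4), take $R=\ker\pi\cap(\Gamma\oplus Z_2\oplus Z_3)$. Then $\Omega/R\cong\Gamma\oplus Z_1\oplus Z_0$ with $\dim Z_0\le3$, so its width is at most $\lceil b/3\rceil+3\le3b/4$. The further quotient by $K_{(1,y)}$ again applies $\varphi_y$ to $\Gamma\oplus Z_1$, as required.

For (F3), a coset of direction $i$ determines the components $z_j\in Z_j$ with $j\ne i$. The intersection hypothesis forces all given cosets to agree on these components, which defines $z_1,z_2,z_3$. Each given coset contains exactly one point of the form $\tau+z_1+z_2+z_3$ with $\tau\in\Gamma$. A common point of two cosets of different directions has this form, so $\tau$ is the same for all of them. $\square$

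### 3.2 Decoding Lists

We now show that nearly consistent lists of cosets come mostly from one list of points.

Fix a frame and lists $T_P\subseteq\Omega/K_P$ of size at most $L$. Let $\mu$ be the average of $|T_P|$ over all views, and let $\mu_1$ be the average over direction 1. For views $P,Q$ of different directions, let $A_{PQ}$ be the image of $T_P$ in $\Omega/(K_P+K_Q)$. For a uniformly random such pair, define
$$\eta=\mathbb E|A_{PQ}\cup A_{QP}|-(1-2\delta)\mu.\tag{1}$$
By (F2), $\mathbb E|A_{PQ}|\ge(1-\delta)\mu$, and hence $\eta\ge\delta\mu\ge0$.

**Lemma 6.** *We have $|\mu_1-\mu|=O(\eta)$. Moreover, there is a random set $X\subseteq\Omega$, always of size at most $L$, such that $\big|\mathbb E|X|-\mu\big|=O(\eta)$ and, for an independent uniform seed $y$,*
$$\mathbb E\,\big|\{x\in X:x+K_{(1,y)}\notin T_{(1,y)}\}\big|=O(\eta).\tag{2}$$

PROOF. For each element of $A_{PQ}\cap A_{QP}$, match one of its preimages in $T_P$ with one in $T_Q$. This defines mutually inverse partial injections $M_{PQ}:T_P\to T_Q$ and $M_{QP}$. Matched cosets intersect. The expected number of unmatched elements of $T_P$ is
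$$\mu-2\,\mathbb E|A_{PQ}|+\mathbb E|A_{PQ}\cup A_{QP}|\le\eta .$$
Conditioning on the two directions multiplies this bound by at most 6. This proves $|\mu_1-\mu|\le6\eta$.

Say that a triple $(P,Q,Q')$ of distinct directions *closes at* $a\in T_P$ if $M_{Q'P}M_{QQ'}M_{PQ}(a)=a$. For a random triple, the left side is undefined for at most $3\eta$ elements in expectation. When defined, it has the same image as $a$ modulo $K_P+K_Q+K_{Q'}$. Applying (F2) twice shows that the image of $T_P$ in this quotient has expected size at least $(1-2\delta)\mu$. Thus at most $4\delta\mu\le4\eta$ elements share their image with another, in expectation. The expected number of elements at which the triple does not close is therefore at most $7\eta$, and at most $42\eta$ if the directions are prescribed.

Choose random views $P_1,P_2$ of directions 1 and 2. For $a\in T_{P_1}$, define the partial function
$$g_a(Q)=\begin{cases}M_{P_1Q}(a)&\text{if $Q$ has direction 2 or 3},\\ M_{P_2Q}M_{P_1P_2}(a)&\text{if $Q$ has direction 1}.\end{cases}$$
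For fixed $Q$, the map $a\mapsto g_a(Q)$ is injective. Let $Q_1,Q_2,Q_3$ be independent random views of the three directions. Given $P_1$ and $P_2$, let $\epsilon_a$ be the probability of *failure*, meaning that some $g_a(Q_i)$ is undefined or two of them are disjoint. There is no failure if the following four events occur:

1. $(P_1,Q_2,Q_3)$ closes at $a$;
2. $(P_1,P_2,Q_3)$ closes at $a$;
3. $(P_2,Q_1,Q_3)$ closes at $g_a(P_2)$;
4. $(Q_3,Q_1,Q_2)$ closes at $g_a(Q_3)$.

Indeed, these events show in turn that the values of $g_a$ are matched on the pairs $(Q_2,Q_3)$, $(P_2,Q_3)$, $(Q_1,Q_3)$, and $(Q_1,Q_2)$. Each of the four triples is uniform given its directions. Charging $a$ to the first event that does not occur and using injectivity, we obtain
$$\mathbb E\sum_a\epsilon_a\le168\eta.\tag{3}$$

Call a view $Q$ of direction $i$ *good for $a$* if the failure probability given $Q_i=Q$ is below $1/4$. In each direction, at most a $4\epsilon_a$ fraction of the views are not good. Let $Q,Q'$ be good views of different directions. For more than half of the views $Q''$ of the third direction, $g_a(Q'')$ intersects both $g_a(Q)$ and $g_a(Q')$, so the latter two agree modulo $K_Q+K_{Q'}+K_{Q''}$. By (F2) and $2\delta<1/2$, they already agree modulo $K_Q+K_{Q'}$. That is, they intersect.

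If $\epsilon_a\le1/10$, property (F3) now gives a point $x_a$ that lies in $g_a(Q)$ for every good $Q$. Let $X$ be the set of these points. Any two such labels $a\neq a'$ have a common good view, so $x_a\ne x_{a'}$. Hence
$$|T_{P_1}|-10\sum_a\epsilon_a\le|X|\le|T_{P_1}|.$$
Furthermore, $x_a$ is counted in (2) only if $(1,y)$ is not good for $a$. Both claims about $X$ follow from (3) and $\mathbb E|T_{P_1}|=\mu_1$. $\square$

### 3.3 Composition

The following is the key lemma.

**Lemma 7.** *There is an absolute integer constant $C_0$ with the following property. Consider a narrow system of width at most $b$, with a $b'$-frame for each label space, and let $q=|Y|$. Suppose that $1/\gamma$ is a positive integer and $\delta\le\gamma/C_0$. One can construct in polynomial time a narrow system of width at most $b'$ with $O(q^3/\gamma)$ times as many tests. It is satisfiable if the original is satisfiable, and $(\gamma/C_0)$-sound if the original is $\gamma$-sound.*

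PROOF. Let $\lambda_u$ be half the number of ends at $u$, and let $C$ be a large integer constant. The new system has a node $(u,P)$ with space $\Omega_u/K_P$ for each old node $u$ and view $P$. It also has a node $\omega$ with space $\Omega_{u(\omega)}/R_\omega$ for each old end $\omega$, where $R_\omega$ is given by (F4) for $\pi_\omega$.

We first allow weighted tests of arbitrary width. There are three types.

- **(a)** Each old test is kept with weight 1. Its end $\omega$ moves to the node $\omega$ and uses the map induced by $\pi_\omega$.
- **(b)** For each old end $\omega$ at $u$ and each $y$, a test of weight $(1+\gamma/2)/q$ compares the nodes $\omega$ and $(u,(1,y))$ in $\Omega_u/(R_\omega+K_{(1,y)})$.
- **(c)** For each $u$ and each ordered pair $P,Q$ of different directions, a test of weight $C\lambda_u/(6q^2)$ compares $(u,P)$ and $(u,Q)$ in $\Omega_u/(K_P+K_Q)$.

Tests of types (b) and (c) use the quotient maps and have no forbidden values. The cosets of a satisfying labeling satisfy all three types.

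Assume that the old system is $\gamma$-sound, and let $T$ be a list assignment for the new one. Lemma 6 gives $\mu_u$, $\eta_u$, and a random list $X_u$ for each old node. Let $X_\omega$ be the image of $X_{u(\omega)}$ modulo $R_\omega$. Put
$$\bar\mu=\sum_u\lambda_u\mu_u,\quad\bar\eta=\sum_u\lambda_u\eta_u,\quad\beta=\sum_\omega|T_\omega|,\quad\Delta=\sum_\omega\mathbb E|X_\omega\setminus T_\omega|.$$
The constants in $O(\bar\eta)$ below do not depend on $C$. Summing the masses of the three types gives
$${\rm mass}(T)\le(1+\gamma/4)\beta+(1+\gamma/2+C)\bar\mu+O(\bar\eta).\tag{4}$$

The lists $X_u$ have mass $\sum_u\lambda_u|X_u|$ in the old system. By soundness, their expected cost is at least $(1+\gamma)\bar\mu-O(\bar\eta)$. Each element of $X_\omega\setminus T_\omega$ accounts for at most one unit of this cost. Hence
$${\rm cost}_{(a)}(T)\ge(1+\gamma)\bar\mu-\Delta-O(\bar\eta).\tag{5}$$

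Let $J_\omega$ be the average cost of the tests of type (b) at $\omega$, and let $u=u(\omega)$. By (F4), $J_\omega\ge(1-\delta)|T_\omega|$. Applying (F4) to $T_\omega\cup X_\omega$, which has size at most $2L$, and using (2), we also have
$$\begin{aligned}J_\omega&\ge(1-\delta)\,\mathbb E|T_\omega\cup X_\omega|-O(\eta_u)\\&\ge(1-\delta)|T_\omega|+\mathbb E|X_\omega\setminus T_\omega|-\delta\mu_u-O(\eta_u).\end{aligned}$$
We add $\gamma/2$ times the first bound to the second and sum over $\omega$:
$${\rm cost}_{(b)}(T)\ge(1+\gamma/2)(1-\delta)\beta+\Delta-2\delta\bar\mu-O(\bar\eta).\tag{6}$$
Finally, (1) gives
$${\rm cost}_{(c)}(T)=C\bar\eta+C(1-2\delta)\bar\mu.\tag{7}$$

Combining (4)–(7), we obtain
$${\rm cost}(T)-{\rm mass}(T)\ge\Big(\frac\gamma2-(2C+2)\delta\Big)\bar\mu+\Big(\frac\gamma4-2\delta\Big)\beta+(C-O(1))\bar\eta .$$
Fix $C$ so that the last coefficient is at least 1, and take $C_0\ge16C$. The right side is then at least $(\gamma/8)(\bar\mu+\beta+\bar\eta)$. By (4), this is at least $(\gamma/C')\,{\rm mass}(T)$ for an absolute constant $C'\ge1$.

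To make the system narrow, split each test of type (b) or (c) into $q$ tests of equal weight, one for each seed $z$, composing both ends with $\varphi_z$. This preserves satisfiability and mass, and it reduces the cost by a factor of at worst $1-\delta$. If $C_0\ge3C'$, then $(1-\delta)(1+\gamma/C')\ge1+\gamma/C_0$.

Multiplying all weights by $12q^3/\gamma$ makes them integers, which we use as multiplicities. Before this scaling, the total weight is at most $C+4$ times the number of old tests. $\square$

Algorithm 1 gives the whole construction.

> **Algorithm 1: Width reduction**
>
> **Input:** a 3-CNF formula. **Output:** a narrow system of width at most 8.
>
> 1. Build the system of Lemma 3. Let $b$ be its width, and set $\gamma\leftarrow\gamma_0$.
> 2. While $b\ge2^{18}(h+3)^6$, apply Lemma 7 with the frames of Lemma 4, and set $b\leftarrow b'$, $\gamma\leftarrow\gamma/C_0$.
> 3. While $b\ge9$, apply Lemma 7 with the frames of Lemma 5, and set $b\leftarrow\lfloor3b/4\rfloor$, $\gamma\leftarrow\gamma/C_0$.
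> 4. Replace every test by $3/\gamma$ copies, and return the system.

**Theorem 1.** *For fixed $\kappa$, Algorithm 1 runs in polynomial time and returns a narrow system of width at most 8 with at most $2^{\ell/3}$ tests. The system is satisfiable for yes-instances. For no-instances it is $\gamma$-sound, where $\gamma$ is the final value in the algorithm.*

PROOF. Step 2 has $O(\log\log N)$ rounds, and Step 3 has $O(\log h)=O(\log\log N)$ rounds. Thus $\gamma\ge(\log N)^{-O(1)}$ throughout, and a large $c_1$ ensures $\delta\le\gamma/C_0$. During Step 2, all nodes have the same width, a power of 8, so Lemma 4 remains applicable. Correctness follows from Lemmas 3 and 7.

A round at width $b$ multiplies the number of tests by $(bh/\delta)^{O(\kappa)}$. The product of the widths in Step 2 is at most $(8N)^{\sum_{j\ge0}(5/6)^j}=(8N)^6$. All other factors from Steps 2–4 have product $(\log N)^{O(c_1\kappa\log\log N)}=N^{o(1)}$. The final number of tests is therefore $N^{O(\kappa)}$, where the constant in the exponent does not depend on $c_2$. A large $c_2$ makes this at most $2^{\ell/3}$. $\square$

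## 4 LOCAL COMMUNITY DETECTION

In this section, we turn the system of Theorem 1 into a graph. We first build a graph $H$ with a *target degree* $t(v)$ at each vertex, and we measure a vertex set by
$$\Psi(S)=2w_{\rm in}[S]-\sum_{v\in S}t(v).$$

Consider a node $u$ with ends numbered $1,\dots,m$. Step 4 ensures $m\ge3$. For every label $a\in\Omega_u$, create a *cloud* on the vertices $(i,j)$, $1\le i,j\le m$. For each $i$, the vertices $(i,1),\dots,(i,m)$ form a cycle. For $i\neq j$, the vertex $(i,j)$ is also adjacent to $(j,i)$. We call $(i,i)$ the *port* of end $i$. All cloud vertices have target 3.

For every test $e$ with ends $\omega,\omega'$ and every $z\in\Lambda_e\setminus F_e$, create a path. In order, it has one vertex for each label in $\pi_\omega^{-1}(z)$, one *middle* vertex, and one vertex for each label in $\pi_{\omega'}^{-1}(z)$. Join each non-middle vertex to the port of its end in the cloud of its label. Path vertices have target 2, except that the middle vertices of one fixed test $e_0$ have target 1.

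The graph $H$ is simple, and every vertex $v$ has degree at most $\min\{3,t(v)+1\}$. If there are $\sigma\le2^{\ell/3}$ tests, then $H$ has between $|\Gamma|$ and $O(\sigma^2)|\Gamma|$ vertices.

**Lemma 8.** *For a yes-instance, $H$ has $|\Gamma|$ disjoint sets $S$ of size $O(\sigma^2)$ such that $\Psi(S)\ge1$ and every $v\in S$ has at least $t(v)$ neighbors in $S$. For a no-instance, $\Psi(S)<0$ whenever $1\le|S|\le L$.*

PROOF. If $(x_u)$ satisfies the system, then so does $(x_u+\tau)$ for every $\tau\in\Gamma$. Take the clouds of these labels and, for each test, the subpath joining its two ports. All vertices have exactly their target degree, except for one middle vertex of $e_0$, which exceeds it by one. Different shifts $\tau$ use different clouds and paths.

Now consider a no-instance and a set with $1\le|S|\le L$. We first make every cloud full or empty. Suppose that, among the $m$ cycles of a cloud, $m_1$ lie inside $S$, $m_0$ lie outside $S$, and $m_*$ are split. Let $j$ be the number of its ports in $S$, and let $c$ be the number of its edges cut by $S$. Then
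$$c\ge2m_*+m_0m_1,\qquad m_1\le j\le m_1+m_*.$$
The vertices and internal edges of the cloud contribute $-(j+c)$ to $\Psi(S)$.

- If $m_1=0$, remove the cloud from $S$. At most $j$ external edges are lost, so $\Psi$ increases by at least $c-j\ge m_*$. The increase is strict if $S$ met the cloud.
- If $m_1\ge1$, add the whole cloud. Then $\Psi$ increases by at least $c-(m-j)\ge(2m_*+m_0)-(m_*+m_0)\ge0$.

Let $S'$ be the resulting set. Its clouds all met $S$, so they define a list assignment $T$. If $S'$ is empty, then $\Psi(S)<\Psi(S')=0$. If $S'$ is nonempty but contains no cloud, it is a union of subpaths, each contributing at most $-1$. We may therefore assume ${\rm mass}(T)>0$.

The clouds contribute $-2\,{\rm mass}(T)$ to $\Psi(S')$. For a test $e$ and $z\in\Lambda_e$, let $p_z$ count the pairs $(\omega,a)$ in which $\omega$ is an end of $e$, $a\in T_{u(\omega)}$, and $\pi_\omega(a)=z$. Thus $\sum_zp_z=2\,{\rm mass}_e(T)$.

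If $p_z=0$, the path of $z$, if there is one, contributes at most 0. If $p_z\ge1$ and $z$ is not forbidden, then $z$ adds 1 to the cost. Its path and the edges to the ports contribute at most $2(p_z-1)$, plus 1 if $e=e_0$. A forbidden $z$ has no path and adds at most $p_z$ to the cost. Hence the paths of $e$ contribute at most $4\,{\rm mass}_e(T)-2\,{\rm cost}_e(T)$, plus $2\,{\rm mass}_e(T)$ if $e=e_0$.

Since $e_0$ is one of $3/\gamma$ identical tests, we conclude that
$$\Psi(S)\le2\big({\rm mass}(T)-{\rm cost}(T)+{\rm mass}_{e_0}(T)\big)\le2(-\gamma+\gamma/3)\,{\rm mass}(T)<0.\qquad\square$$

All graphs below, and their sets in the yes-case, are larger than those of $H$ by at most constant factors. Their number of vertices thus satisfies $2^h\le n\le2^{h+\ell}=N^{O(\kappa^2)}$, and the sets have at most $2^\ell$ vertices. Given $\varepsilon\in(0,1/2)$, we choose $\kappa\ge4/\varepsilon$. For large $N$ this gives
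$$2^\ell\le n^\varepsilon,\qquad|\Gamma|\ge L\ge n^{1-\varepsilon},\qquad L=o(n).\tag{8}$$

**Theorem 2.** *Fix an integer $r\ge3$ and $\varepsilon\in(0,1/2)$. For graphs of maximum degree at most $r+1$, it is NP-hard to distinguish the following cases.*

- *Yes: there are at least $n^{1-\varepsilon}$ disjoint sets of at most $n^\varepsilon$ vertices, each inducing minimum degree at least $r$ and average degree greater than $r$.*
- *No: every nonempty set of at most $n^{1-\varepsilon}$ vertices induces average degree less than $r$.*

*The same holds for connected $d$-regular graphs, for every fixed $d$ with $d\ge r+2$ and $2\sqrt{d-2}+2<r$.*

PROOF. Replace each vertex $v$ of $H$ by an $(r-t(v))$-regular graph on $2r$ vertices, and replace each edge by a perfect matching. The resulting graph $G_r$ has maximum degree at most $r+1$. The sets of Lemma 8 become the sets required in the yes-case.

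For a no-instance, let $1\le|S|\le L$. Let $s_v$ be the number of copies of $v$ in $S$, and put $S_j=\{v:s_v\ge j\}$. Then
$$2w_{\rm in}[S]-r|S|\le2\sum_{\{v,v'\}\in E(H)}\min\{s_v,s_{v'}\}-\sum_vt(v)s_v=\sum_{j=1}^{2r}\Psi(S_j)<0.$$
Together with (8), this proves the first statement.

For the second, let $n_0=\sum_v(d-\deg_{G_r}(v))$. This number is even and is at least $|V(G_r)|$. Alon [1, Theorem 1.3] constructs in polynomial time, for fixed $d'$ and $\xi>0$ and all large even $n_0$, a $d'$-regular graph on $n_0$ vertices whose nontrivial eigenvalues have absolute value at most $\lambda=2\sqrt{d'-1}+\xi$. Take $d'=d-1$, and choose $\xi$ so that $\lambda<r-2$. Join each vertex of this graph to one vertex of $G_r$ so that all degrees become $d$. The result is connected, and the yes-case is unaffected.

Let $S_0$ be a nonempty set of at most $L$ new vertices. By the expander mixing lemma and $L=o(n_0)$,
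$$2w_{\rm in}[S_0]\le(\lambda+d|S_0|/n_0)|S_0|<(r-2)|S_0|.$$
There are only $|S_0|$ edges from $S_0$ to $G_r$. Adding $S_0$ to a subset of $G_r$ therefore strictly decreases $2w_{\rm in}[S]-r|S|$, and the no-case is preserved. $\square$

Following Radicchi et al. [22], a set $S$ is a *weak community* if $2w_{\rm in}[S]>w_{\rm cut}[S]$. A nonempty set is a community in the sense of Flake et al. [13] if each member has at least as many neighbors inside it as outside.

**Corollary 1.** *For every $\varepsilon>0$, the following tasks are NP-hard.*

1. *For fixed $r\ge3$, approximate the $r$-girth within $n^{1-\varepsilon}$ on graphs of maximum degree at most $r+1$.*
2. *Approximate the smallest size of a community, in either of the two senses above, within $n^{1-\varepsilon}$ on connected 22-regular graphs.*
3. *For fixed rational $\alpha\ge0$, given a bounded-degree graph and an integer $s$, find a set of at most $sn^{1-\varepsilon}$ vertices whose $f_\alpha$-value is at least $\max_{|S|\le s}f_\alpha(S)$.*

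PROOF. We may assume $\varepsilon<1$, and we apply Theorem 2 with $\varepsilon/2$. The first claim is immediate. For the second, take $r=11$ and $d=22$, noting that $2\sqrt{20}+2<11$. The sets in the yes-case are communities in both senses, and every community of either kind induces average degree at least 11.

For the third, let $s=\lfloor n^{\varepsilon/2}\rfloor$. If $\alpha=0$, any $r\ge3$ works. Otherwise, choose large integers $r,d$ with $2\alpha d=(1+2\alpha)r$. They satisfy the conditions of Theorem 2, and in a $d$-regular graph
$$f_\alpha(S)=\frac{1+2\alpha}2\cdot\frac{2w_{\rm in}[S]-r|S|}{|S|}.\tag{9}$$
The maximum is thus positive in the yes-case, while all permitted sets have negative value in the no-case. $\square$

## 5 GLOBAL COMMUNITY DETECTION

### 5.1 Hardness of Approximation

We now use the disjointness of the sets in Theorem 2.

**Theorem 3.** *Fix $\varepsilon>0$ and a rational $c\in(0,1]$. On connected 22-regular graphs, Problem 1 with $k=\lceil n^c\rceil$ is NP-hard to approximate within $k^{1-\varepsilon}$. In particular, the unrestricted maximum modularity density is NP-hard to approximate within $n^{1-\varepsilon}$.*

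PROOF. Assume $\varepsilon<1$, and apply Theorem 2 with $r=11$, $d=22$, and $\varepsilon'=c\varepsilon/4$. Every cluster contributes between $-22$ and $22$ to $D$.

In the yes-case, use $\min\{k-1,\lceil n^{1-\varepsilon'}\rceil\}\ge kn^{-\varepsilon'}/2$ of the disjoint sets as clusters, and put the remaining vertices in one cluster. By (9), each chosen set contributes at least $2n^{-\varepsilon'}$. Hence the optimum is at least $kn^{-2\varepsilon'}-22$.

In the no-case, a cluster with positive contribution has more than $n^{1-\varepsilon'}$ vertices. Every partition therefore has value at most $22n^{\varepsilon'}$. For large $n$, the ratio of the two bounds exceeds $kn^{-4\varepsilon'}\ge k^{1-\varepsilon}$. $\square$

Thus, unless P $=$ NP, the exponent of $k$ in the guarantee of Miyauchi and Kakimura cannot be improved.

### 5.2 The Degree Threshold

The degree 22 comes from the explicit expander. With a random graph in its place, degree five suffices.

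**Theorem 4.** *Unless NP $\subseteq$ BPP, for every $\varepsilon>0$ the maximum modularity density has no polynomial-time $n^{1-\varepsilon}$-approximation on connected 5-regular graphs.*

PROOF. In a 5-regular graph, a cluster $S$ contributes $\nu(S)/|S|$, where $\nu(S)=4w_{\rm in}[S]-5|S|$.

Subdivide every edge of $H$ twice. For each original vertex $v$, attach a gadget consisting of a cycle of length $t(v)+4$ through $v$ and one chord that avoids $v$. The maximum degree is at most 5. A subdivided edge contributes 2 to $\nu(S)$ if all four of its vertices lie in $S$, and at most 0 otherwise. A full gadget contributes $-t(v)$. A nonempty proper subset of a gadget is a forest or has exactly one cycle, so it contributes at most $-3\le-t(v)$. Hence $\nu(S)\le\Psi(S\cap V(H))$, and every subset of $V(H)$ extends to a set attaining equality. Take two copies of this graph, so that the total deficiency $\sum_v(5-\deg(v))$ is an even number $2j$.

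Let $B$ be a random 5-regular graph on $c_3j$ vertices, for a large even constant $c_3$, conditioned on being connected and having girth at least 7. This event has probability bounded away from zero in the configuration model [7, 16], so $B$ can be sampled efficiently. There is a constant $c_4>0$ such that, with probability $1-o(1)$, every set $A$ of at most $c_4|V(B)|$ vertices spans at most $1.1|A|$ edges [16, Theorem 4.16]. Assume that this holds.

Greedily select $j$ edges of $B$ outside a spanning tree, at pairwise distance greater than 20. Delete them, and join their $2j$ endpoints to the deficient vertices. The result is connected and 5-regular.

Let $|S|\le L$, and let $A$ be a component of the subgraph that $S\cap V(B)$ induces in the original graph $B$. Suppose that $A$ spans $m_A$ edges of $B$ and touches $z$ selected edges. At most $m_A+z$ edges of the new graph lie inside $S$ and meet $A$. There are three cases.

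- If $z\ge2$, then $A$ contains at least ten vertices within distance 9 of each of these $z$ edges. Thus $|A|\ge10z$ and $m_A+z\le1.2|A|$.
- If $z\le1$ and $A$ is a tree, then $m_A+z\le|A|$.
- Otherwise $|A|\ge7$, and $m_A+z\le1.1|A|+1<1.25|A|$.

The vertices of $B$ can therefore only decrease $\nu(S)$.

We now apply Lemma 8 and (8) with $\varepsilon'=\varepsilon/4$, assuming $\varepsilon<1$. As in Theorem 3, the optimum is at least $n^{1-2\varepsilon'}-5$ for yes-instances and at most $5n^{\varepsilon'}$ for no-instances. For large $n$, the ratio exceeds $n^{1-\varepsilon}$. $\square$

Below degree five, small communities are plentiful and easy to find.

**Theorem 5.** *On connected unweighted graphs of maximum degree at most four, the maximum modularity density can be approximated within $O(\log^2n)$ in polynomial time.*

PROOF. For every set $S$,
$$2w_{\rm in}[S]-w_{\rm cut}[S]=4(w_{\rm in}[S]-|S|)+\sum_{v\in S}(4-\deg(v)).$$
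Thus $S$ is a weak community if it spans more than $|S|$ edges, or if it is connected and contains five vertices of degree at most 3. Graphs of bounded size can be solved exactly. For large $n$, we find $\Omega(n/\log n)$ disjoint weak communities.

Suppose that at least $n/2$ vertices have degree at most 3. Root a spanning tree, and repeatedly cut off a lowest subtree containing at least five such vertices. Each subtree contains at most 17 of them, so we obtain $\Omega(n)$ weak communities.

Otherwise the graph has at least $1.25n$ edges. As long as at most $n/40$ vertices have been used, the remaining graph has at least $1.15n$ edges. Partition it into balls, growing each ball until the next layer would enlarge it by at most one percent and then removing it. The radii are $O(\log n)$, and at most $0.04n$ edges join different balls. Some ball therefore has more edges than vertices. Two edges outside its breadth-first search tree, with their paths to the root, give a weak community of size $O(\log n)$. Removing it and repeating yields $\Omega(n/\log n)$ communities.

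By the Cauchy–Schwarz inequality, $j$ disjoint weak communities contribute at least $\sum_i1/|S_i|\ge j^2/n$ to $D$. The remaining vertices form one cluster, which contributes at least $-4$. The partition has value $\Omega(n/\log^2n)$, while the optimum is at most $4n$. $\square$

## 6 CONCLUSION

In this study, we have shown that the tractability of finding one dense subgraph with a sparse cut does not extend to finding a small one or to finding many. Unless P $=$ NP, neither the maximum modularity density nor the $r$-girth with $r\ge3$ can be approximated within $n^{1-\varepsilon}$, even on graphs of bounded degree. For the modularity density of connected graphs, this behavior begins exactly at maximum degree five, assuming NP $\not\subseteq$ BPP.

Two questions remain. One is whether the reduction for degree five can be made deterministic. The other is whether the small communities in Theorem 2 can be made to cover all vertices, as they do in planted partition models.
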